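# Robust Bayesian Count Regression with Unspecified Zero Inflation, Outliers and Overdispersion: Valid Inference and Semiparametric Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian models for counts are meant to free the analyst from modeling excess zeros and outliers. Existing theory shows that diverging observations are eventually ignored, but not that the resulting inference is correct. This study considers mixed Poisson regression with three components left unspecified: the mixing distribution, which needs no density and no moments; the probability of an excess zero as a function of the covariates; and the probability and values of large outliers. We construct an explicit posterior distribution from binomial thinning. We prove that it contracts at the root-$n$ rate and that its credible intervals are uniformly valid, even when most of the sample is contaminated. Under finite Fisher information and a mild design condition, it satisfies the Bernstein–von Mises theorem with the semiparametric efficient variance. The outliers need only exceed a level that grows faster than $\log n$, and no method can lower this order. We also obtain contraction rates for hierarchical models, including Gaussian process regression.

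## 1 Introduction

Count data often depart from the Poisson regression model in three ways at once. They are overdispersed, they contain too many zeros, and some values are extremely large. The last two departures usually depend on the covariates, as when reporting failures or hot spots concentrate in particular areas. Hurdle and zero-inflated models (Mullahy, 1986; Lambert, 1992) describe the zeros parametrically. However, the object of interest is normally the regression structure, and one would like to learn it without specifying any of the three mechanisms.

This is the aim of Hamura, Irie and Sugasawa (2025), who multiply the Poisson rate by an error following a rescaled beta (RSB) mixture. In the tradition of O'Hagan and Pericchi (2012) and Gagnon et al. (2020), they prove that the posterior from a sample of fixed size forgets counts that diverge. For zeros they prove a monotonicity property. Pia and Vanhatalo (2026) show that every mixing distribution has that property, and they extend outlier rejection to the covariates. These results compare one posterior with another. They do not say whether either posterior concentrates at the true coefficients or gives valid intervals.

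Validity is not restored by deleting the suspicious counts. Poisson pseudo-likelihood tolerates unknown overdispersion with a finite mean (Gourieroux et al., 1984), but it loses this property under truncation (Grogger and Carson, 1991). The closest earlier work is Gurmu et al. (1999), who expand the mixing density in a series, prove consistency, and implement the method for truncated and zero-inflated counts. To our knowledge, no root-$n$ procedure was available when all three mechanisms are unspecified.

General semiparametric theory does not settle the question either. Maximum likelihood in mixture models is consistent quite generally (Kiefer and Wolfowitz, 1956), but its efficiency is known only in special models (van der Vaart, 1996). Semiparametric Bernstein–von Mises theorems require the prior to be nearly invariant along a least favorable direction (Castillo and Rousseau, 2015). Franssen et al. (2024) verify this in two mixture models where that direction is explicit. In our problem no such formula is available, and the true mixing distribution may be a point mass or have an arbitrarily heavy tail.

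In this study, we construct a posterior that is valid uniformly over all three mechanisms and is semiparametrically efficient. We also determine how large an outlier must be in order to be harmless: the critical order is $\log n$. The argument rests on three facts.

1. Thinning identifies ratios of Poisson rates from the moderate positive counts alone, for every mixing distribution.
2. All mixing distributions can be represented, with negligible error, in one bounded subset of a linear space of slowly growing dimension. A diffuse normal prior on that space causes no asymptotic bias, whatever the least favorable direction may be.
3. Estimating functions built from thinning approximate the efficient score.

Several ingredients come from elsewhere. The thinning property of mixed Poisson laws is classical (Grandell, 1997). Zelterman (1988) used the ratio of twos to ones for robust estimation. Honoré and Powell (1994) transformed truncated responses to make them identically distributed. Knapik et al. (2011) obtained conservative credible sets from undersmoothing Gaussian priors in linear inverse problems. Our prior contains pseudo-observations, as in Huang et al. (2020), and we use them in the way tempering is used by Bhattacharya et al. (2019).

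The rest of the paper proceeds as follows. Section 2 develops the distribution theory. Section 3 defines the model and the posterior and states the main results. Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notation:** ${\rm Po}(k|\lambda)$, ${\rm Bin}(k|N,\theta)$, ${\rm Ga}(\eta|a,b)$ and $\mathcal N(m,\Sigma)$ denote the Poisson, binomial, gamma (mean $a/b$) and normal distributions. Sequences are indexed by $1,2,\dots$, so they have no entry for zero. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Binomial thinning of mixed Poisson distributions

For a summable real sequence $g$ and $0<\theta\le1$, define
$$
(T_\theta g)_k=\sum_{N\ge k}g_N\,{\rm Bin}(k|N,\theta),\qquad k\ge1 .
$$
Then $T_\theta T_{\theta'}=T_{\theta\theta'}$ and $\|T_\theta g\|_1\le\|g\|_1$. The derivative of $v=T_\theta g$ with respect to $\log\theta$ is
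$$
\dot v_k=kv_k-(k+1)v_{k+1}. \tag{1}
$$

Let $M$ be a known bound on the absolute log-rates, and put $\Lambda=2e^M$ and $\tau=e^{-2M}/2$. A rate $\lambda\in[e^{-M},e^M]$ corresponds to $\theta=\lambda/\Lambda\in[\tau,1/2]$. For a mixing distribution $G$ on $[0,\infty)$, let $Q_N=\int{\rm Po}(N|\Lambda\eta)\,dG(\eta)$. Then
$$
(T_\theta Q)_k=\int{\rm Po}(k|\eta\lambda)\,dG(\eta).
$$
We consider the class
$$
\mathcal G_\kappa=\{G:\ G([\kappa,1/\kappa])\ge\kappa\},\qquad 0<\kappa<1 .
$$
It places no restriction on tails or smoothness, and every $G$ other than the point mass at zero belongs to some $\mathcal G_\kappa$. We normalize $Q$ by setting $g^0=Q/(T_\tau Q)_1$.

For an integer $K\ge2$, define
$$
S(\theta;g)=\sum_{k=1}^K(T_\theta g)_k,\qquad q_k(\theta;g)=\frac{(T_\theta g)_k}{S(\theta;g)}\quad(1\le k\le K),
$$
and set $q_k=0$ for $k>K$. Thus $q(\theta;g^0)$ is the law of the count given that it lies in the window $\{1,\dots,K\}$. Adding zeros or values above $K$ does not change this law. The next theorem shows that it still determines ratios of rates in a Lipschitz manner, even against competitors $g$ that are not probability distributions.

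**Theorem 1.** *There are constants $c,C$, depending only on $(\kappa,M)$, with the following property. Let $G\in\mathcal G_\kappa$. Let $g$ be a summable real sequence with $(T_\tau g)_1=1$ and $\varepsilon=e^{-cK}\|g\|_1\le1/C$. For $i=1,2$, let $\theta_i,\theta_i^0\in[\tau,1/2]$ satisfy $S(\theta_i;g)>0$ and $\|q(\theta_i;g)\|_1\le3$, and put*
$$
s_i=\log(\theta_i/\theta_i^0),\qquad d_i=\|q(\theta_i;g)-q(\theta_i^0;g^0)\|_1 .
$$
*Then $S(\theta_i;g)\ge1/4$, and*
$$
|s_1-s_2|\le C(d_1+d_2+\varepsilon), \tag{2}
$$
$$
|S(\theta_i;g)^{-1}-S(\theta_i^0;g^0)^{-1}|\le C(d_i+|s_i|+\varepsilon). \tag{3}
$$

## 3 Robust Bayesian modeling of counts using thinning

### 3.1 Settings and models

Let $(x_i,y_i^*)$, $i=1,\dots,n$, be independent draws from a law $P$. The covariate has a law $\mu$ on the unit ball of $\mathbb R^p$, and
$$
P(y^*=k\,|\,x)=\alpha(x)\int{\rm Po}(k\,|\,\eta e^{x^\top\beta_0})\,dG(\eta),\qquad k\ge1. \tag{4}
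$$
The remaining probability is at zero. The distribution $G$ and the measurable function $\alpha$ are unknown, and the intercept is absorbed in $G$. We observe $x_i$ and a count $y_i$, about which we assume only that
$$
y_i=y_i^*\quad\text{whenever either of them lies in }\{1,\dots,K\}. \tag{5}
$$

For example, start from a mixed Poisson count. Replace it by zero with probability $\pi_0(x)$, and by any value above $K$ with probability $\pi_1(x)$. Then (4) and (5) hold with $\alpha=1-\pi_0-\pi_1$, where $y^*=0$ for the replaced units. The outlying values may be chosen by an adversary who sees the whole sample. Hurdle models with an arbitrary hurdle probability are also included. Outliers generated by large values of $\eta$ are covered by $G$, whatever their size.

Let $\mathcal P_\kappa$ be the class of laws (4) satisfying the following conditions.

- **(A1)** $G\in\mathcal G_\kappa$, $\alpha(x)\ge\kappa$ and $|\beta_0|\le M-\kappa$.
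- **(A2)** ${\rm Cov}_\mu(x)\succeq\kappa I_p$, and every ball of radius $r\le1$ centered in the support of $\mu$ has probability at least $\kappa r^{1/\kappa}$.

The contaminated proportion can therefore be as large as $1-\kappa$. The method does not use the value of $\kappa$. Except in Theorem 4, we assume that $K=K_n$ satisfies
$$
K/\log n\to\infty,\qquad \log K/\log n\to0. \tag{6}
$$

### 3.2 Prior and posterior distributions

We condition on the covariates and on the index set $\mathcal K=\{i:1\le y_i\le K\}$. Put $D=\lceil4K/\tau\rceil$ and $\rho=K^{-2}$. The nuisance parameter is $(g_2,\dots,g_D)\in\mathbb R^{D-1}$. We set $g_N=0$ for $N>D$ and determine $g_1$ from $(T_\tau g)_1=1$. With $\theta_i=e^{x_i^\top\beta}/\Lambda$, define
$$
\bar q_{ik}=\frac{q_k(\theta_i;g)+\rho}{1+K\rho},\qquad i\in\mathcal K,\ 1\le k\le K .
$$
We call $(\beta,g)$ *admissible* if all the $S(\theta_i;g)$ and $\bar q_{ik}$ are positive. Then $\bar q_i$ is a probability vector, which we use as the sampling model for $y_i$.

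Let $\pi(\beta)$ be a positive continuous density on $\{|\beta|\le M\}$. On the admissible set, the posterior is
$$
p(\beta,g\,|\,y)\ \propto\ \Big\{\pi(\beta)\prod_{N=2}^D\mathcal N(g_N|0,K^2)\prod_{i\in\mathcal K}\prod_{k=1}^K\bar q_{ik}^{\,\rho}\Big\}\prod_{i\in\mathcal K}\bar q_{iy_i}. \tag{7}
$$
The factor in braces is the prior. It contains a pseudo-count $\rho$ in each cell, which exactly balances the uniform component of $\bar q_i$.

Allowing $g$ to take negative values places models such as the zero-inflated Poisson in the interior of the parameter space. The dimension is $p+O(K)$, and one evaluation of (7) costs $O(nK^2)$ operations.

### 3.3 Theoretical robustness properties

By construction, zeros and counts above $K$ have no effect on (7), however many there are. The substantive question is whether the inference from the remaining counts is correct.

**Theorem 2.** *Assume (6). There are random vectors $\widehat\beta$ and matrices $\Sigma$ such that, uniformly over $P\in\mathcal P_\kappa$ and all contaminations satisfying (5),*
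$$
\big\|p(\beta\in\cdot\,|\,y)-\mathcal N(\widehat\beta,\Sigma)\big\|_{\rm TV}=o_P(1),\qquad \sqrt n(\widehat\beta-\beta_0)=O_P(1),\qquad n\Sigma=O_P(1).
$$
*Moreover, for every $a\ne0$ and $0<\epsilon<1$, the equal-tailed $(1-\epsilon)$ credible interval ${\rm CI}_n$ for $a^\top\beta$ satisfies*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\kappa}P(a^\top\beta_0\in{\rm CI}_n)\ge1-\epsilon .
$$

We next consider efficiency. The benchmark is an analyst who observes the $y_i^*$, including all genuine large counts. Since $\alpha$ is unknown, the probability of a zero is a free function of $x$, and the relevant likelihood is that of $y^*$ given $x$ and $y^*\ge1$.

Let $\dot\ell$ be the score for $\beta$ in this likelihood. Let $\mathcal T\subset L_2(P)$ be the closed linear span of the scores of the paths $(1-t)G+t\delta_\eta$, $\eta>0$. All scores are set to zero at $y^*=0$. The efficient score $\tilde\ell$ is $\dot\ell$ minus its projection on $\mathcal T$, and the efficient information is $\mathcal I=E\tilde\ell\tilde\ell^\top$ (van der Vaart, 1998, Section 25.4).

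Write $p_k(x)$ for the integral in (4). Let $\omega(x)$ be $e^{x^\top\beta_0}$ divided by its maximum over the support of $\mu$. We use two further conditions.

- **(B1)** The Fisher information is finite: $\int\sum_{k\ge1}\dot p_k(x)^2/p_k(x)\,d\mu(x)<\infty$.
- **(B2)** For some $C$ and all $r>0$, $\mu\{1-\omega(x)\le2r\}\le C\mu\{1-\omega(x)\le r\}$.

**Theorem 3.** *Assume (5) and (6), and let $P\in\mathcal P_\kappa$ satisfy (B1) and (B2). Then $\mathcal I$ is nonsingular, and*
$$
\Big\|p\big(\sqrt n(\beta-\beta_0)\in\cdot\,|\,y\big)-\mathcal N\Big(\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\tilde\ell(x_i,y_i^*),\ \mathcal I^{-1}\Big)\Big\|_{\rm TV}=o_P(1).
$$

Thus the credible intervals have asymptotically exact coverage, and the protection against outliers above $K$ costs nothing to first order.

The theory of posterior robustness lets outliers diverge without saying how far they must go. Condition (6) shows that slightly more than $\log n$ is enough. The next theorem shows that this order is necessary.

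**Theorem 4.** *Let $K\ge2$.*

1. *If two laws in $\mathcal P_\kappa$ agree on $\{1\le y^*\le K\}$, their coefficients differ by at most $Ce^{-cK}$.*
2. *Let $P\in\mathcal P_{2\kappa}$. Suppose that $\mu$ has finite support, on which $x^\top\beta_0$ takes distinct values, and that $G(d\eta)\ge c_0e^{-b\eta/2}d\eta$ for some $b,c_0>0$. Then there is a constant $C$, not depending on $K$, with the following property. For every $\beta$ with $|\beta-\beta_0|\le e^{-CK}$, some $P'\in\mathcal P_\kappa$ with coefficient $\beta$ gives $(x,\min(y^*,K+1))$ the same law as $P$ does.*

The choice $y_i=\min(y_i^*,K+1)$ satisfies (5), so no procedure can distinguish $P$ from $P'$. Hence, if outliers are known only to exceed a level $K=o(\log n)$, no estimator converges uniformly at any polynomial rate. The condition on $G$ holds for the RSB mixture.

Finally, we consider hierarchical models. Let the $y_i^*$ be independent with
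$$
P(y_i^*=k)=\alpha_i\int{\rm Po}(k|\eta e^{f_{0i}})\,dG(\eta),\qquad k\ge1,
$$
where $\alpha_i\ge\kappa$, $G\in\mathcal G_\kappa$ and $f_0\in[-M,M]^n$. In (7), replace $x_i^\top\beta$ by $f_i$, and replace $\pi(\beta)$ by any prior $\Pi_f$ on $[-M,M]^n$.

**Theorem 5.** *Assume (5) and (6). Suppose that $n\epsilon_n^2\ge1$ and*
$$
\Pi_f\big(\max_i|f_i-f_{0i}|\le\epsilon_n\big)\ge e^{-n\epsilon_n^2}. \tag{8}
$$
*Then, for some constant $C$, the posterior probability of*
$$
\min_{b\in\mathbb R}\frac1n\sum_{i=1}^n(f_i-f_{0i}-b)^2>K^C\epsilon_n^2
$$
*tends to zero in probability.*

The loss includes the units whose counts were contaminated. The constant $b$ is unavoidable, because $G$ absorbs the intercept.

## 4 Illustrations

### 4.1 Count regression

The Fisher information in (B1) is convex in $G$. If $G$ has a finite mean, the information is at most $e^M\int\eta\,dG$. If $\log\eta$ has a smooth density $\varphi$, it is at most $\int\varphi'^2/\varphi$. Both bounds hold because the observed score is a conditional expectation of the score with $\eta$ or $\eta e^{x^\top\beta_0}$ observed.

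For the scaled beta, RSB and log-$t$ distributions, $\varphi'/\varphi$ is bounded. Therefore (B1) holds for these distributions, for the Poisson and negative binomial models, and for all their finite mixtures.

Suppose that $\mu$ has nonsingular covariance and is a finite mixture of laws, each with a density bounded away from zero and infinity on a compact convex set of some dimension, possibly a point. Shrinking each set toward one of its points verifies (A2), for small $\kappa$, and (B2). This covers discrete, continuous and mixed covariates. The single posterior (7) attains the semiparametric bound in all these cases, whatever the form of $\pi_0(x)$ and $\pi_1(x)$ subject to (A1).

### 4.2 Adaptive smoothing and spatial effects

Let $f_{0i}$ be the values, at arbitrary sites in $[0,1]^d$, of a function that is Hölder smooth of order $s$ and has supremum norm less than $M$. Take a Gaussian process with Gaussian correlation function, and give the $d$th power of its inverse bandwidth a gamma prior.

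By Theorem 3.1 of van der Vaart and van Zanten (2009), this prior satisfies (8) with $\epsilon_n$ equal to $n^{-s/(2s+d)}$ times a power of $\log n$. Restricting the prior to $[-M,M]^n$ preserves (8) for large $n$. With $K=\lceil(\log n)^2\rceil$, Theorem 5 gives the rate $n^{-s/(2s+d)}$ up to logarithmic factors, without knowledge of $s$. This is the usual minimax rate for uncontaminated data.

## 5 Concluding remarks

Valid and efficient Bayesian inference for count regression is possible without a model for the zeros, the outliers or the overdispersion. Thinning supplies both the identification and the efficient estimating functions, and $\log n$ is the critical size of an outlier.

The results are asymptotic. They assume bounded log-rates with a known bound, a mixing distribution that does not depend on the covariates, and contamination that leaves the relative probabilities within the window unchanged. The finite-sample choice of $K$ and the mixing time of samplers for (7) are not studied here.

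## References

Bhattacharya, A., D. Pati and Y. Yang (2019). Bayesian fractional posteriors. *Ann. Statist.* 47, 39–66.

Castillo, I. and J. Rousseau (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2353–2383.

Franssen, S., J. Nguyen and A. van der Vaart (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Gagnon, P., A. Desgagné and M. Bédard (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Anal.* 15, 389–414.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: applications to Poisson models. *Econometrica* 52, 701–720.

Grandell, J. (1997). *Mixed Poisson Processes.* Chapman & Hall.

Grogger, J. and R. Carson (1991). Models for truncated counts. *J. Appl. Econometrics* 6, 225–238.

Gurmu, S., P. Rilstone and S. Stern (1999). Semiparametric estimation of count regression models. *J. Econometrics* 88, 123–150.

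Hamura, Y., K. Irie and S. Sugasawa (2025). Robust Bayesian modeling of counts with zero inflation and outliers: theoretical robustness and efficient computation. *J. Amer. Statist. Assoc.*; arXiv:2106.10503.

Honoré, B. and J. Powell (1994). Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* 64, 241–278.

Huang, D., N. Stein, D. Rubin and S. Kou (2020). Catalytic prior distributions with application to generalized linear models. *Proc. Natl. Acad. Sci.* 117, 12004–12010.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Knapik, B., A. van der Vaart and H. van Zanten (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics* 34, 1–14.

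Mullahy, J. (1986). Specification and testing of some modified count data models. *J. Econometrics* 33, 341–365.

O'Hagan, A. and L. Pericchi (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Braz. J. Probab. Stat.* 26, 372–401.

Pia, I. and J. Vanhatalo (2026). On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

van der Vaart, A. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* 24, 862–878.

van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. and H. van Zanten (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *Ann. Statist.* 37, 2655–2675.

Zelterman, D. (1988). Robust estimation in truncated discrete distributions with application to capture-recapture experiments. *J. Statist. Plann. Inference* 18, 225–237.

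---

# Supplementary Material

This supplement proves Theorems 1–5. Constants depend only on $(\kappa,M,p,\pi)$, except in Section S4 and the second part of Section S5, where they may also depend on $P$.

## S1 Proof of Theorem 1

For $G\in\mathcal G_\kappa$ and $\theta\in[\tau^2,1/2]$, we have
$$
c\le(T_\theta g^0)_1\le S(\theta;g^0)\le\|g^0\|_1\le C .
$$
Let $F(u)=\int\eta e^{-u\eta}dG(\eta)$, and define $r(t)=-uF'(u)/\{2F(u)\}$ at $u=\Lambda e^t$. Then $r$ is real analytic on $\mathbb R$, and
$$
r(\log\theta)=(T_\theta g^0)_2/(T_\theta g^0)_1 .
$$
Put $I=[\log(\tau/2),\log\tau]$.

**Lemma S1.** *For all $G\in\mathcal G_\kappa$ and $|s|,|s'|\le2M$,*
$$
\max_{t\in I}|r(t-s)-r(t-s')|\ge c|s-s'|,\qquad\max_{t\in I}|r'(t)|\ge c .
$$

*Proof.* Allow $G$ to have mass at $\infty$, where the integrands $\eta^je^{-u\eta}$ are set to zero. The class $\mathcal G_\kappa$ is then weakly compact, and
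$$
\Psi(G,s,s')=\max_{t\in I}\Big|\int_0^1r'\big(t-s'-w(s-s')\big)\,dw\Big|
$$
is continuous. It suffices to show that $\Psi$ never vanishes.

If $\Psi=0$, the integral vanishes for all real $t$ by analyticity. Hence $r$ is periodic, or constant when $s=s'$. In both cases $F(au)=bF(u)$ for all $u>0$, for some $a>1$ and $b>0$. This gives
$$
\int_0^\infty F=\sum_{m\in\mathbb Z}(ab)^m\int_1^aF=\infty ,
$$
which contradicts $\int_0^\infty F=G((0,\infty))\le1$. ∎

*Proof of Theorem 1.* Write $S_i,q_i$ for the values at $(\theta_i;g)$, and $S_i^0,q_i^0$ for those at $(\theta_i^0;g^0)$. Let $u\in[\tau/2,\tau]$ and $j\in\{1,2\}$. Since $u/\theta_i\in[\tau,1]$, we have $\sup_{k>K}{\rm Bin}(j|k,u/\theta_i)\le Ce^{-cK}$. Therefore
$$
(T_ug)_j=(T_{u/\theta_i}T_{\theta_i}g)_j=S_i\,(T_{u/\theta_i}q_i)_j+O(\varepsilon).
$$
Taking $u=\tau$ and $j=1$ gives $1\le3S_i+O(\varepsilon)$, so $S_i\ge1/4$.

The normalization implies $\|g\|_1\ge1$, so the same argument gives
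$$
(T_{ue^{-s_i}}g^0)_j=S_i^0\,(T_{u/\theta_i}q_i^0)_j+O(\varepsilon).
$$
Combining the two identities,
$$
\frac{(T_ug)_j}{S_i}=\frac{(T_{ue^{-s_i}}g^0)_j}{S_i^0}+O(d_i+\varepsilon). \tag{S1}
$$
The case $u=\tau$, $j=1$ proves (3), because $(T_{\tau e^{-s_i}}g^0)_1=1+O(|s_i|)$.

Since $|s_i|\le2M$, it suffices to prove (2) when $d_1+d_2+\varepsilon$ is smaller than a fixed constant. We may then divide (S1) for $j=2$ by (S1) for $j=1$, which gives
$$
(T_ug)_2/(T_ug)_1=r(\log u-s_i)+O(d_i+\varepsilon).
$$
The left side does not depend on $i$, so Lemma S1 yields (2). ∎

## S2 Lemmas

In Sections S2–S4 and S6, we assume (6) and take $n$ large. We write $A\lesssim B$ if $A\le K^CB$ for a constant $C$. By (6), $K^C=n^{o(1)}$ and $\log n\le K$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. For example, $e^{-cK}$ is negligible.

Unless stated otherwise, $i$ ranges over $\mathcal K$ and $k$ over $1,\dots,K$. Let $\theta_i^0$ be the true value of $\theta_i$, let $v_i=T_{\theta_i^0}g^0$, and define $s_i,d_i,S_i,S_i^0,q_i,q_i^0$ as above.

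Given the covariates, the units belong to $\mathcal K$ independently, each with probability at least $c$. Given also $\mathcal K$, the counts $y_i$ are independent with laws $q_i^0$. Let $E_0$ denote expectation under this last conditional law. Define the arrays
$$
w_{ik}=q^0_{ik}+\rho,\qquad e_{ik}=1\{y_i=k\}-q^0_{ik},\qquad t_{ik}=\frac{q_{ik}-q_{ik}^0}{w_{ik}} .
$$
Note that $\sum_kw_{ik}t_{ik}=0$.

For arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and the subscript $w$ indicates the weights $w_{ik}$. For any array $A$ that does not depend on the counts,
$$
E_0\langle e,A\rangle=0,\qquad E_0\langle e,A\rangle^2\le\|A\|_w^2. \tag{S2}
$$

The posterior is proportional to $e^{\ell}d\Pi$. Here $\Pi$ is the product of the prior for $\beta$ (or $f$) and the normal prior for $g$, and
$$
\ell=\sum_{i,k}(w_{ik}+e_{ik})\log(1+t_{ik}).
$$
We set $\ell=-\infty$ off the admissible set. On that set, $\|q_i\|_1\le3$, $0<1+t_{ik}\le3/\rho$ and $\sum_id_i^2\le4K\|t\|^2$.

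Let $g^*$ be the parameter value with $g_N^*=g_N^0$ for $2\le N\le D$, and write $g=g^*+h$. For $g$, $g^*$ and $h$, Euclidean norms and inner products refer to the coordinates $2,\dots,D$. Then $\|g^*\|\le C$ and $\|h\|_1\lesssim\|h\|$.

Since $D\tau\ge4K$, the binomial Chernoff bound shows that $(T_\theta g^*-T_\theta g^0)_k$ is negligible for $\theta\ge\tau$ and $k\le K$. We also have the Gaussian tail bound
$$
\Pi(\|g\|>R)\le2^De^{-R^2/(4K^2)}. \tag{S3}
$$
For admissible parameters with $\|g\|\le n$, the quantity $\varepsilon$ in Theorem 1 is negligible. Applying (2) to each $i$ and an index that minimizes $d_i$ gives
$$
\min_b\sum_i(s_i-b)^2\le C\sum_id_i^2+1. \tag{S4}
$$

The first lemma is stated in the setting of Theorem 5, which contains the regression model conditional on the covariates.

**Lemma S2.**

1. *For every admissible parameter, $E_0e^\ell\le\exp\{-\|t\|^2/(6K^4)\}$.*
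2. *There are constants $C_0,C$ such that, if (8) holds with $n^{-1/2}\le\epsilon_n\le K^{-C_0}$, then $\int e^\ell d\Pi\ge\exp(-K^Cn\epsilon_n^2)$ with probability tending to one.*

*Proof.* Since $\sum_kq^0_{ik}t_{ik}=-\rho\sum_kt_{ik}$,
$$
E_0e^\ell=\prod_i\Big\{\Big(1-\rho\sum_kt_{ik}\Big)\prod_k(1+t_{ik})^\rho\Big\}\le\exp\Big[-\rho\sum_{i,k}\{t_{ik}-\log(1+t_{ik})\}\Big].
$$
The first claim follows from $t-\log(1+t)\ge t^2/\{2\max(1,1+t)\}\ge\rho t^2/6$.

For the second claim, let $\mathcal U=\{\max_{i\le n}|s_i|\le\epsilon_n,\ \|h\|\le1/n\}$. Then $\log\Pi(\mathcal U)\ge-n\epsilon_n^2-CD\log n$. By (1), $|t_{ik}|\lesssim\epsilon_n$ on $\mathcal U$.

For large $C_0$, the points of $\mathcal U$ are therefore admissible and satisfy $|t_{ik}|\le1/2$. Hence $\ell\ge\langle e,t\rangle-2\|t\|^2$ on $\mathcal U$. Let $\bar t$ be the prior mean of $t$ on $\mathcal U$. Jensen's inequality gives
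$$
\int e^\ell d\Pi\ge\Pi(\mathcal U)\exp\{\langle e,\bar t\rangle-K^Cn\epsilon_n^2\}.
$$
The claim follows from (S2) and Chebyshev's inequality. ∎

For the rest of this section we consider the regression model. Put $\delta=\beta-\beta_0$, $z=(\delta,h)$ and $\gamma=\kappa/64$, so that $s_i=x_i^\top\delta$. By (A2), the law of large numbers and a Chernoff bound, the following events have probability tending to one, uniformly over $\mathcal P_\kappa$.

- **(D1)** $\sum_i(x_i-\bar x)(x_i-\bar x)^\top\succeq cnI_p$, where $\bar x$ is the mean over $\mathcal K$.
- **(D2)** For each $i\in\mathcal K$, at least $\sqrt n$ indices $j\in\mathcal K$ satisfy $|x_j-x_i|\le n^{-16\gamma}$.

Indeed, the expected number of such indices in (D2) is at least $cn^{3/4}$. We work on these two events.

Define a linear map $L$ by
$$
b_{ik}=s_i\dot v_{ik}+(T_{\theta_i^0}h)_k,\qquad(Lz)_{ik}=\frac{b_{ik}-q_{ik}^0\sum_{l\le K}b_{il}}{S_i^0\,w_{ik}} .
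$$
Let $m(h)=\max_{i,k}|(T_{\theta_i^0}h)_k|$. Let $\mathcal A(R)$ be the set of admissible $z$ with $\|t\|\le R$ and $\|h\|\le R$. In the next two lemmas, $R\lesssim1$.

**Lemma S3.** *On $\mathcal A(R)$, we have $|\delta|\lesssim n^{-1/2}$ and $m(h)\lesssim n^{-16\gamma}$.*

*Proof.* We have $\sum_id_i^2\lesssim1$, so (S4) and (D1) give the bound on $\delta$.

By (1), $S_i\ge1/4$ and $\|g\|_1\lesssim1$, we have $\|q_i-q_j\|_1\lesssim|x_i-x_j|$. The same holds for $q^0$. Among the neighbors of $i$ in (D2), at least one has $d_j\lesssim n^{-1/4}$. Hence $d_i\lesssim n^{-16\gamma}$ for every $i$.

By (3), $|S_i-S_i^0|\lesssim n^{-16\gamma}$. It follows that
$$
|(T_{\theta_i}g)_k-v_{ik}|=|S_iq_{ik}-S_i^0q_{ik}^0|\lesssim n^{-16\gamma}.
$$
Replacing $\theta_i$ by $\theta_i^0$ changes the left side by at most $K^C|\delta|$. Replacing $g^0$ by $g^*$ changes it negligibly. This proves the bound on $m(h)$. ∎

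**Lemma S4.** *Let*
$$
\mathcal R=\{z:\ |\delta|\le n^{-1/2+\gamma},\ m(h)\le n^{-8\gamma},\ \|h\|\le R\}.
$$
*Every $z\in\mathcal R$ is admissible and satisfies*
$$
\max_{i,k}\big(|t_{ik}|+|(Lz)_{ik}|\big)\lesssim n^{-8\gamma},\qquad\|t-Lz\|\le n^{-\gamma}(1+\|Lz\|).
$$

*Proof.* Fix $i$, and put $\theta=\theta_i^0$ and $u=T_\theta h$. Formula (1) for $\dot u_K$ involves $u_{K+1}$, which lies outside the window, so we first bound this entry.

Let $l=\lfloor4\gamma\log n\rfloor$, and let $\nabla$ be the backward difference. Then
$$
|u_{K+1}|\le2^lm(h)+|\nabla^lu_{K+1}| .
$$
Only the coordinates $h_N$ with $N\ge K+1-l\ge K/2$ contribute to the last term. For $|\zeta|=1$, we have $|1-\theta+\theta\zeta|^2=1-\theta(1-\theta)|1-\zeta|^2$. Fourier inversion therefore gives, for such $N$,
$$
\sup_k|\nabla^l{\rm Bin}(k|N,\theta)|\le\sup_{r\ge0}r^le^{-K\tau r^2/8}=\Big(\frac{4l}{eK\tau}\Big)^{l/2}.
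$$
This is negligible because $l/K\to0$. Since $2^l\le n^{4\gamma}$, we conclude that $|\dot u_k|\lesssim n^{-4\gamma}$ for all $k\le K$.

Let $\Delta_{ik}=(T_{\theta_i}g)_k-v_{ik}$. A second-order Taylor expansion in $\log\theta$ gives, up to a negligible term,
$$
|\Delta_{ik}-b_{ik}|\lesssim|\delta|n^{-4\gamma}+|\delta|^2\lesssim n^{-1/2-3\gamma}.
$$
Also $|b_{ik}|\lesssim n^{-8\gamma}$, so $|S_i/S_i^0-1|\lesssim n^{-8\gamma}$. Now compare the definition of $L$ with the exact identity
$$
t_{ik}=\frac{\Delta_{ik}-q^0_{ik}\sum_{l\le K}\Delta_{il}}{S_i\,w_{ik}} .
$$
This gives the bound on the maximum, hence admissibility, and also $\|t-Lz\|\lesssim n^{-8\gamma}\|Lz\|+n^{-3\gamma}$. ∎

The last lemma provides estimating functions that do not respond to the nuisance parameter. Fix $u\in[\tau/2,\tau]$ and a finitely supported sequence $\phi$ with $\sum_j\phi_j(T_ug^0)_j=0$. Define
$$
\phi_\theta(k)=\sum_j\phi_j{\rm Bin}(j|k,u/\theta),\qquad\phi'=\frac{d}{ds}\Big|_{s=0}\sum_j\phi_j(T_{ue^s}g^0)_j .
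$$
Then $|\phi_\theta(k)|\le C_\phi e^{-ck}$, uniformly in $\theta\in[\tau,1/2]$.

**Lemma S5.** *Let the numbers $a_i$ be bounded with $\sum_ia_i=0$, and put $\psi_{ik}=a_iS_i^0\phi_{\theta_i^0}(k)$. Then $\|\psi\|_w^2=O(n)$. Moreover,*
$$
\langle\psi,Lz\rangle_w=\phi'\sum_ia_ix_i^\top\delta
$$
*up to a negligible multiple of $|\delta|+\|h\|$.*

*Proof.* For every summable $h$, the semigroup property gives
$$
\sum_{k\ge1}\phi_\theta(k)(T_\theta h)_k=\sum_j\phi_j(T_uh)_j. \tag{S5}
$$
The right side does not depend on $\theta$, and it vanishes for $h=g^0$. Applying the same identity to $T_{\theta e^s}g^0$ and differentiating in $s$ gives $\sum_{k\ge1}\phi_{\theta_i^0}(k)\dot v_{ik}=\phi'$.

The terms with $k>K$ in these sums are negligible. Substituting into the definition of $L$ and using $\sum_ia_i=0$ proves the identity. The norm bound follows from the exponential decay of $\phi_\theta$. ∎

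## S3 Proof of Theorem 2

*Step 1: localization.* Condition (8) holds with $\epsilon_n=K/\sqrt n$. By Lemma S2, $\int e^\ell d\Pi\ge\exp(-K^C)$ with probability tending to one. The same lemma gives
$$
E_0\int_{\mathcal A(R/2)^c}e^\ell d\Pi\le e^{-R^2/(24K^4)}+\Pi(\|h\|>R/2).
$$
Fix $R=K^{C_1}$ with $C_1\ge2$ large. By (S3) and Markov's inequality, the posterior probability of $\mathcal A(R/2)$ tends to one.

Let $\mathcal E=\{z:\|Lz\|\le R,\ \|h\|\le R\}$. We claim that
$$
\mathcal A(R/2)\subset\mathcal E\subset\mathcal R. \tag{S6}
$$
The first inclusion follows from Lemmas S3 and S4.

For the second, suppose that $z\in\mathcal E\setminus\mathcal R$. The segment from $0$ to $z$ lies in $\mathcal E$. It contains a point $z'\in\mathcal R$ at which one of the first two constraints defining $\mathcal R$ is an equality. By Lemma S4, $z'\in\mathcal A(2R)$. By Lemma S3, both constraints are then strict at $z'$, which is a contradiction.

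*Step 2: quadratic expansion.* By (S6), Lemma S4 and $\sum_kw_{ik}t_{ik}=0$, uniformly on $\mathcal E$,
$$
\ell=\langle e,Lz\rangle-\tfrac12\|Lz\|_w^2+\langle e,\varrho(z)\rangle+o(1).
$$
Here $\varrho_{ik}=t_{ik}-(Lz)_{ik}-t_{ik}^2/2$, and $\|\varrho(z)\|\lesssim n^{-\gamma}$.

For fixed $z$, Hoeffding's inequality bounds the conditional probability of $|\langle e,\varrho(z)\rangle|>n^{-\gamma/2}$ by $2\exp(-n^{\gamma}/K^C)$. The map $z\mapsto\langle e,\varrho(z)\rangle$ is $n^2$-Lipschitz on the convex set $\mathcal E$. This set has an $n^{-3}$-net of log-cardinality $O(D\log n)$. A union bound gives $\sup_{\mathcal E}|\langle e,\varrho(z)\rangle|=o_P(1)$.

*Step 3: normal approximation.* Define $J$ and $\widehat z=(\widehat\delta,\widehat h)$ by requiring, for all $z$,
$$
z^\top Jz=\|Lz\|_w^2+\frac{\|h\|^2}{K^2},\qquad z^\top J\widehat z=\langle e,Lz\rangle-\frac{\langle g^*,h\rangle}{K^2}.
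$$
The matrix $J$ is positive definite because $\mathcal E$ is bounded. Since $\|g^*\|\le C$ for every $G\in\mathcal G_\kappa$, the bias due to the prior satisfies
$$
|z^\top J\widehat z-\langle e,Lz\rangle|\le\frac CK\,(z^\top Jz)^{1/2}. \tag{S7}
$$

Let $\widetilde\Pi=\mathcal N(\widehat z,J^{-1})$. By (S2) and (S7),
$$
E_0\int z^\top Jz\,d\widetilde\Pi=O(p+D)=O(K).
$$
Since $z^\top Jz\ge K^{-2}(\|Lz\|^2+\|h\|^2)$ and $R\ge K^2$, it follows that $\widetilde\Pi(\mathcal E)\to1$ in probability.

By Step 2 and the continuity of $\pi$, the posterior density and the density of $\widetilde\Pi$ are proportional on $\mathcal E$, up to a factor that is uniformly $1+o_P(1)$. Both measures concentrate on $\mathcal E$, so their total variation distance is $o_P(1)$. We take $\widehat\beta=\beta_0+\widehat\delta$ and let $\Sigma$ be the leading $p\times p$ block of $J^{-1}$.

*Step 4: the root-$n$ rate.* By Lemma S1, we can choose $u\in[\tau/2,\tau]$ with $|r'(\log u)|\ge c$. Let $\phi=(-r(\log u),1,0,\dots)$. This sequence is bounded uniformly over $\mathcal G_\kappa$, and
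$$
|\phi'|=(T_ug^0)_1\,|r'(\log u)|\ge c .
$$
For $|\delta|=1$, apply Lemma S5 with $a_i=(x_i-\bar x)^\top\delta$. By (D1) and the Cauchy–Schwarz inequality,
$$
cn\le C\sqrt n\,(z^\top Jz)^{1/2}+1\quad\text{for every }h .
$$
Hence $\delta^\top\Sigma^{-1}\delta=\min_hz^\top Jz\ge cn$.

*Step 5: coverage.* Let $z_a=J^{-1}(a,0)/(a^\top\Sigma a)^{1/2}$. This vector depends only on the covariates and $\mathcal K$. It satisfies $z_a^\top Jz_a=1$, so $z_a\in\mathcal E$. By (S7),
$$
Z:=\frac{a^\top\widehat\delta}{(a^\top\Sigma a)^{1/2}}=\langle e,Lz_a\rangle+O(1/K).
$$
Conditionally, $\langle e,Lz_a\rangle$ is a sum of independent centered terms. They are uniformly $o(1)$ by (S6) and Lemma S4, and their total variance is at most one by (S2). By the Lindeberg theorem, every limit law of $Z$, along any sequence of laws in $\mathcal P_\kappa$ and designs satisfying (D1) and (D2), is $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$. Together with Step 4, this gives $\sqrt n\,\widehat\delta=O_P(1)$.

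By Step 3, the posterior distribution function of $a^\top\beta$ at $a^\top\beta_0$ equals the standard normal distribution function at $-Z$, up to $o_P(1)$. The lower limit of the probability that this value lies in $(\epsilon/2,1-\epsilon/2)$ is therefore at least $1-\epsilon$. All the bounds used are uniform over $\mathcal P_\kappa$. ∎

## S4 Proof of Theorem 3

Write $\theta(x)=e^{x^\top\beta_0}/\Lambda$ and $v(x)=T_{\theta(x)}g^0$. On $\{y^*\ge1\}$, the law $P$ is $v_k(x)\,\nu(dx)$, where $d\nu=(T_\tau Q)_1\,\alpha\,d\mu$. The density $d\nu/d\mu$ is bounded away from zero and infinity.

Let $\mathbb H$ be the subspace of $L_2(P)$ consisting of functions that vanish at $y^*=0$ and have conditional mean zero given $x$. For an array $m_k(x)$ with $\int\sum_km_k^2/v_k\,d\nu<\infty$, define $[m]\in\mathbb H$ by
$$
[m](x,k)=\frac{m_k(x)}{v_k(x)}-\frac{\sum_lm_l(x)}{\sum_lv_l(x)},\qquad k\ge1 .
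$$
The map $m\mapsto[m]$ is linear and bounded. We have $\dot\ell=x[\dot v]$, and $\mathcal T$ is the closed span of the functions $[{\rm Po}(\cdot|\eta e^{x^\top\beta_0})]$.

Let $\mathcal S$ be the linear span of the *thinning scores*
$$
\psi(x,k)=a(x)\,\phi_{\theta(x)}(k),
$$
where $a$ is bounded, $\int a\,d\nu=0$, and $\phi$ is as in Lemma S5 with $u=\tau$. By (S5), $\mathcal S\subset\mathbb H$ and $\mathcal S\perp\mathcal T$.

**Lemma S6.** *Under (B2), $\mathcal S$ is dense in the orthogonal complement of $\mathcal T$ in $\mathbb H$.*

*Proof.* In this proof, $k$ ranges over all positive integers. Let $b\in\mathbb H$ be orthogonal to $\mathcal S$. We must show that $b\in\mathcal T$.

*Step 1: consistency under thinning.* Put $m_k(x)=b(x,k)v_k(x)$, which is summable for almost every $x$. Subtract $(T_{\tau/\theta(x)}m(x))_1\,v(x)$ from $m(x)$. The coefficient is in $L_2(\nu)$, so we still have $[m]=b$. The first entry of $T_{\tau/\theta(x)}m(x)$ is now zero.

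For $j\ge2$, take $\phi_j=1$, $\phi_1=-(T_\tau g^0)_j$ and all other entries zero. Orthogonality for every $a$ shows that $T_{\tau/\theta(x)}m(x)$ is the same sequence for almost every $x$.

For every summable $g$,
$$
\sum_k(T_sg)_k(\zeta^k-1)=\sum_Ng_N\{(1-s+s\zeta)^N-1\},\qquad|\zeta|\le1, \tag{S8}
$$
so $T_s$ is injective. It follows that $m(x)=m^{\omega(x)}$ almost everywhere, for a family satisfying $m^{s\omega}=T_sm^\omega$. The family is defined for $0<\omega<1$, and also for $\omega=1$ if $\nu\{\omega(x)=1\}>0$.

Similarly, $v(x)=v^{\omega(x)}$, where $v^\omega_k=\int{\rm Po}(k|\omega\eta)\,dH(\eta)$ for a finite measure $H$. Since $G\in\mathcal G_\kappa$, we have $v_N^1\ge c^N/N!$. Put
$$
V(\omega)=\sum_k(m_k^\omega)^2/v_k^\omega .
$$
By the Cauchy–Schwarz inequality, thinning both sequences does not increase such a sum. Hence $V$ is nondecreasing. Also $\int V(\omega(x))\,d\nu<\infty$.

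*Step 2: families that extend to $\omega=1$.* We claim that
$$
\sum_Nh_N^2/v_N^1<\infty\quad\Longrightarrow\quad[T_{\omega(x)}h]\in\mathcal T. \tag{S9}
$$
The map $h\mapsto[T_{\omega(x)}h]$ is bounded on this weighted $\ell_2$ space. The sequences ${\rm Po}(\cdot|\eta)$ belong to the space, because $v_N^1\ge c^N/N!$, and their images lie in $\mathcal T$. Their span is dense: if $h$ is orthogonal to all of them, then $\sum_N(h_N/v_N^1)\eta^N/N!=0$ for all $\eta>0$, so $h=0$. This proves (S9).

The lemma follows if $\nu\{\omega(x)=1\}>0$. From now on we assume that this measure is zero.

*Step 3: a growth bound at $\omega=1$.* Iterating (B2) gives $\nu\{1-\omega(x)\le r\}\ge cr^A$ for some $A$ and all $0<r\le1$. Since $V$ is nondecreasing and integrable, $V(\omega)\le C(1-\omega)^{-A}$.

By (S8), the formula
$$
\Phi(1-\omega+\omega\zeta)=\sum_km_k^\omega(\zeta^k-1),\qquad|\zeta|<1,\ 0<\omega<1,
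$$
defines a single analytic function on the open unit disc. Let $h_N$, $N\ge1$, be its Taylor coefficients at zero. For $\omega=1/(1+\xi)$ with $0<\xi<1$,
$$
h_N=\omega^{-N}\sum_{j\ge0}m^\omega_{N+j}\binom{N+j}{j}(-\xi)^j .
$$
By the Cauchy–Schwarz inequality and $\binom{N+j}{j}\le(N+1)^j$,
$$
h_N^2\le V(\omega)\,\omega^{-2N}\sum_{j\ge0}v_{N+j}^\omega\binom{N+j}{j}^2\xi^{2j}\le V(\omega)\,\omega^{-N}\int{\rm Po}(N|\eta)\,e^{\{\xi+(N+1)\xi^2\}\eta}\,dH(\eta).
$$

Take $\xi=1/(8N^2)$. Then $\omega^{-N}\le2$, and the exponent is at most $2\xi\eta$. By Hölder's inequality and ${\rm Po}(N|\eta)e^{\eta/2}\le2^N$, the last integral is at most
$$
v_N^1\,(C2^N/v_N^1)^{4\xi}\le Cv_N^1 ,
$$
where we used $v_N^1\ge c^N/N!$. Therefore $h_N^2\le CN^{2A}v_N^1$.

*Step 4: approximation.* For $1/2\le s<1$, the sequence $h^s_N=s^Nh_N$ satisfies the hypothesis of (S9). Put $\omega_s=1-s(1-\omega)$. Comparing coefficients in $\Phi(s(1-\omega+\omega\zeta))$ gives
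$$
(T_\omega h^s)_k=(s\omega/\omega_s)^k\,m_k^{\omega_s}.
$$
The same identity applies to $v^1$ in place of $h$. Since $s^Nv_N^1\le v_N^1$, it gives $(s\omega/\omega_s)^kv_k^{\omega_s}\le v_k^\omega$. As $s\omega<\omega_s$, we obtain
$$
\sum_k\frac{(T_\omega h^s)_k^2}{v_k^\omega}\le V(\omega_s)\le V\Big(\frac{1+\omega}2\Big).
$$

The right side is $\nu$-integrable. This follows by applying (B2) to the upper level sets of the monotone function $V$. Thus $T_{\omega(x)}h^s$ is bounded in the weighted $L_2$ space. It converges pointwise to $m(x)$ as $s\to1$, and hence it converges weakly. Since $\mathcal T$ is weakly closed, $b=[m]\in\mathcal T$. ∎

*Proof of Theorem 3.* Fix $\delta\in\mathbb R^p$. Let $z_\delta=(\delta,h_\delta)$ minimize $z^\top Jz$ over $h$. Then
$$
z_\delta^\top Jz_\delta=\delta^\top\Sigma^{-1}\delta,\qquad Jz_\delta=(\Sigma^{-1}\delta,0).
$$

We first bound this minimum from above. Let $h^\infty$ be a finite linear combination of Poisson sequences, minus the multiple of $g^0$ that makes $(T_\tau h^\infty)_1=0$. Let $z=(\delta,h)$ with $h_N=h_N^\infty$ for $2\le N\le D$, so that $\|h\|=O(1)$. Put $m=x^\top\delta\,\dot v+T_{\theta(x)}h^\infty$. Up to a negligible term,
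$$
w_{ik}(Lz)_{ik}=q^0_{ik}\Big\{[m](x_i,k)-\sum_{l\le K}q_{il}^0[m](x_i,l)\Big\}.
$$
Hence
$$
\|Lz\|_w\le\Big\{\sum_{i,k}q^0_{ik}[m](x_i,k)^2\Big\}^{1/2}+o(1).
$$
The ratio $S(\theta(x);g^0)/\|v(x)\|_1$ tends to one uniformly in $x$. We may therefore extend the sum to all $i$ with $y_i^*\ge1$ and all $k\ge1$, and apply the law of large numbers. This gives $z^\top Jz/n\le E[m]^2+o_P(1)$. Taking the infimum over $h^\infty$,
$$
\delta^\top\Sigma^{-1}\delta/n\le\delta^\top\mathcal I\delta+o_P(1). \tag{S10}
$$
In particular, $\|h_\delta\|=O_P(K\sqrt n)$.

Next, for a thinning score $\psi=a(x)\phi_{\theta(x)}(k)$, let $\psi^n$ be the array of Lemma S5 with $a_i=a(x_i)/S_i^0-\bar a$. Here $\bar a$ is the mean of $a(x_i)/S_i^0$ over $\mathcal K$. Extend this construction linearly to $\mathcal S$.

Since $P(i\in\mathcal K,\ x_i\in dx)=S(\theta(x);g^0)\,\nu(dx)$, we have $\bar a=o_P(1)$. Also $E\psi\dot\ell=\phi'\int ax\,d\nu$, and $E\psi\dot\ell=E\psi\tilde\ell$ because $\psi\perp\mathcal T$. Lemma S5, the law of large numbers and the exponential decay of $\phi_\theta$ give
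$$
\frac{\|\psi^n\|_w^2}n=E\psi^2+o_P(1),\qquad\frac{\langle\psi^n,Lz_\delta\rangle_w}n=E\psi\,\tilde\ell^\top\delta+o_P(1).
$$
Moreover, $\sum_kq^0_{ik}\phi_{\theta_i^0}(k)$ is negligible, and so is $\psi(x,k)$ for $k>K$. Together with (S2), this gives
$$
\frac{\langle e,\psi^n\rangle}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i,y_i^*)+o_P(1). \tag{S11}
$$

Expanding the square, we obtain
$$
0\le\frac{\|Lz_\delta-\psi^n\|_w^2}n\le\frac{\delta^\top\Sigma^{-1}\delta}n-\delta^\top\mathcal I\delta+E(\psi-\tilde\ell^\top\delta)^2+o_P(1). \tag{S12}
$$
By Lemma S6, the expectation can be made arbitrarily small. Hence (S10) and (S12) imply $\Sigma^{-1}/n\to\mathcal I$ in probability. By Step 4 of Section S3, $\mathcal I$ is nonsingular.

Finally, (S7) gives
$$
\frac{\delta^\top\Sigma^{-1}\widehat\delta}{\sqrt n}=\frac{z_\delta^\top J\widehat z}{\sqrt n}=\frac{\langle e,Lz_\delta\rangle}{\sqrt n}+o_P(1).
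$$
The arrays $Lz_\delta$ and $\psi^n$ depend only on the covariates and $\mathcal K$. We use (S2), (S11) and (S12), and let $\psi$ approach $\tilde\ell^\top\delta$ in $L_2(P)$. By Chebyshev's inequality, the right side equals
$$
n^{-1/2}\sum_{i=1}^n\delta^\top\tilde\ell(x_i,y_i^*)+o_P(1).
$$
Thus $\sqrt n\,\widehat\delta=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}\tilde\ell(x_i,y_i^*)+o_P(1)$, and the result follows from Theorem 2. ∎

## S5 Proof of Theorem 4

*Part 1.* By enlarging $C$, we may assume that $K$ is large. Let the second law have coefficient $\beta$ and normalized sequence $g$, so that $\|g\|_1\le C$. Apply (2) with $d_1=d_2=0$. This gives
$$
|(x-x')^\top(\beta-\beta_0)|\le Ce^{-cK}
$$
for $\mu$-almost all $x,x'$. The claim follows from (A2).

*Part 2.* Let $\lambda_j$ and $\lambda_j'$, $j=1,\dots,m$, be the rates at the support points under $\beta_0$ and $\beta$. Put $\delta=\beta-\beta_0$ and $\mathcal L(u)=\int e^{-u\eta}dG(\eta)$. Then
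$$
\int{\rm Po}(k|\eta\lambda)\,dG=(-\lambda)^k\mathcal L^{(k)}(\lambda)/k! .
$$
We construct a distribution $G'$ whose Laplace transform agrees with $u\mapsto\mathcal L(u\lambda_j/\lambda_j')$ to order $K$ at $u=\lambda_j'$, for every $j$. By the last display, the probabilities of $0,\dots,K$ under $(\beta,G')$ and $(\beta_0,G)$ then coincide.

Use the variable $\zeta=b/(b+u)$, and put $\zeta_j=b/(b+\lambda_j')$ and $\zeta_0=1$. For small $|\delta|$, these points are the centers of disjoint closed discs of a fixed radius, at most $1/2$. We choose the radius so that, on the discs with $j\ge1$, $|u|$ is bounded and ${\rm Re}\,u$ is positive and bounded away from zero.

Define $B(\zeta)=0$ on the disc around $\zeta_0$. On the disc around $\zeta_j$, $j\ge1$, define
$$
B(\zeta)=\{\mathcal L(u\lambda_j/\lambda_j')-\mathcal L(u)\}/\zeta .
$$
Then $B$ is analytic and $|B|\le C|\delta|$.

Let $\Omega(\zeta)=\prod_{j=0}^m(\zeta-\zeta_j)^{K+1}$. Hermite's interpolation formula gives a polynomial
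$$
U(\zeta)=\frac1{2\pi{\rm i}}\oint\frac{\Omega(\xi)-\Omega(\zeta)}{(\xi-\zeta)\,\Omega(\xi)}\,B(\xi)\,d\xi
$$
that agrees with $B$ to order $K$ at each $\zeta_j$. The contour consists of the boundaries of the discs. On $|\zeta|=2$, this formula gives $|U|\le C^K|\delta|$. Hence the coefficients of $U$ satisfy $|U_l|\le C^K|\delta|2^{-l}$.

The function $\varphi(\eta)=\sum_lU_l\,{\rm Ga}(\eta|l+1,b)$ has Laplace transform $\zeta U(\zeta)$. Its integral is $U(1)=0$, and
$$
|\varphi(\eta)|\le C^K|\delta|\,b\,e^{-b\eta/2}.
$$
If $|\delta|\le e^{-C'K}$ with $C'$ large, then $G'=G+\varphi\,d\eta$ is a probability distribution with $G'\ge G/2$. It has the required Laplace transform. The law $P'$ with parameters $(\beta,G',\alpha,\mu)$ belongs to $\mathcal P_\kappa$, which completes the proof. ∎

**Remark S1.** If $\alpha\le1-\kappa$, the two laws can be made indistinguishable by adding outliers only, without altering any genuine count. Enlarge $C'$ so that $\int|\varphi|\le\kappa$. Under each law, convert some of the excess zeros into outliers, so that the probability of each $k>K$ given $x$ becomes the larger of its values under $P$ and $P'$.

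## S6 Proof of Theorem 5

The loss is bounded by $4M^2$. We may therefore assume that $\epsilon_n\le K^{-C_0}$, since otherwise the claim is trivial for large $C$. By Lemma S2, $\int e^\ell d\Pi\ge\exp(-K^{C_2}n\epsilon_n^2)$ with probability tending to one, for some constant $C_2$. Since $E_0e^\ell\le1$, (S3) shows that the posterior probability of $\{\|g\|>n\}$ tends to zero.

Fix $(f,g)$ with $\|g\|\le n$. Restricting the minimum in (S4) to the grid $\mathbb B=n^{-1}\mathbb Z\cap[-2M-1,2M+1]$ increases it by at most one. Lemma S2 and $\sum_id_i^2\le4K\|t\|^2$ then give
$$
E_0e^\ell\le C\sum_{b\in\mathbb B}\exp\Big\{-\frac c{K^5}\sum_{i\in\mathcal K}(s_i-b)^2\Big\}.
$$
This bound also holds when $(f,g)$ is not admissible, because the left side is then zero.

The units belong to $\mathcal K$ independently with probability at least $c$, and the numbers $(s_i-b)^2$ are bounded. Taking the expectation over $\mathcal K$ gives
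$$
Ee^\ell\le Cn\exp\Big\{-\frac c{K^5}\min_b\sum_{i=1}^n(s_i-b)^2\Big\}.
$$

The measure $\Pi$ does not depend on $\mathcal K$. By Fubini's theorem, the expected integral of $e^\ell$ over the set where $\|g\|\le n$ and the loss exceeds $K^{C_3}\epsilon_n^2$ is at most
$$
Cn\exp(-cK^{C_3-5}n\epsilon_n^2).
$$
For $C_3\ge C_2+7$, this is of smaller order than $\exp(-K^{C_2}n\epsilon_n^2)$. Markov's inequality completes the proof. ∎
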